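# LINEAR PROGRAMMING NEEDS NEARLY √RANK · LOG N PASSES WHEN THE CENTRAL MEMORY IS POLYNOMIAL IN THE RANK

Claude

*Autonomous unpublished manuscript*

An interior point method based on a kernel function treats the $n$ variables of a linear program separately, and couples them only through sums whose size depends on the number $m$ of equations. We prove an unconditional lower bound for every method with this structure. Fix $\gamma>0$, and let $n$ lie between a sufficiently large fixed power of $m$ and $\exp(m^{\mathcal O(1)})$. Consider a randomised algorithm that repeatedly scans the columns and carries $m^{\mathcal O(1)}$ bits from each column to the next. In the worst case it needs $m^{1/2-\gamma}\log n$ scans to halve the duality gap, even from a point on the central path. Its computation, and its storage at each column, may be unlimited. Thus, for problems with many more variables than equations, no kernel function, barrier or step size rule that fits this model improves the exponent in the square-root-of-rank iteration bounds of Nesterov and Nemirovskii and of Lee and Sidford.

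## 1. INTRODUCTION

Since Karmarkar's work [13], a central question about interior point methods has been how many iterations they need. We study it for the standard problem

$$(P)\qquad \min\{c^Tx : Ax=b,\ x\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$, and for its dual

$$(D)\qquad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\}.$$

We write $e$ for the all-one vector and $\|\cdot\|$ for the 2-norm. Call the problem *centred* if $c=e$ and $b=Ae$. In that case $(x,y,s)=(e,0,e)$ lies on the central path, its duality gap is $n$, and the optimal value lies in $[0,n]$.

Small-update methods reduce the gap to $\varepsilon$ in $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations. For large-update methods, Peng, Roos and Terlaky [19] obtained $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$. Amini and Peyghami [4] obtained $\mathcal O(q\sqrt n(\log n)^{1+1/q}\log(n/\varepsilon))$ by a simple analysis of a family of kernel functions with barrier degree $q$. When $n$ is much larger than $m$, the best bounds depend on the rank. The universal barrier of Nesterov and Nemirovskii [17] gives $\mathcal O(\sqrt m\log(n/\varepsilon))$ Newton steps, and Lee and Sidford [14] achieve this efficiently, up to powers of $\log n$. Observed iteration counts are far smaller. It is therefore natural to ask whether some other kernel function, barrier or search direction can remove the square root; see [22] for a recent discussion.

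The classical lower bounds leave this open, because they restrict the trajectory of the algorithm. Todd and Ye [20] proved that certain primal-dual methods need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. The bounds in [1, 2, 9] concern methods that stay near a central path, and require very large reductions of the gap.

We start from a different feature of the generic algorithm in [4]: its proximity function is separable. As a result, the variables interact in each iteration through only $\mathcal O(m^2)$ sums. We allow any interaction that fits into $m^{\mathcal O(1)}$ bits, and place no restriction on the trajectory.

Our main result is Theorem 5.2. For fixed $\gamma>0$ and $C$, large $m$, and $m^{C_0}\le n\le\exp(m^C)$, a randomised algorithm with $m^C$ bits of central memory needs

$$m^{1/2-\gamma}\log n$$

scans of the columns to halve the gap of a centred problem in the worst case. Here $C_0$ depends on $\gamma$ and $C$. The same bound holds for the number of $m^C$-bit messages between two parties who share the columns. For $n^{-\mathcal O(1)}\le\varepsilon\le1$, it is within a factor $\mathcal O(m^\gamma)$ of the iteration bound in [17]. It is a bound in terms of the rank: our instances have $n\gg m$, and do not show that $\sqrt n$ iterations are necessary.

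The closest earlier work concerns streaming and distributed algorithms. Liu, Song, Zhang, Zhang and Zhou [15] implemented the Lee–Sidford method with about $m^2$ space and $\sqrt m\log(1/\varepsilon)$ passes, up to logarithmic factors. Theorem 5.2 shows that their exponent $1/2$ is optimal for any space bound polynomial in $m$. Assadi, Karpov and Zhang [6] proved that $r$ passes need $\Omega(n^{1/(2r)}/r^3)$ space already in dimension two. This yields at most logarithmically many passes. Assadi, Chen and Khanna [5] proved polynomial pass lower bounds for minimum $s$–$t$ cuts, with subquadratic space and weights exponential in the number of passes. Our entries are at most $n^2$, and our memory may be any fixed power of $m$. Total communication, as opposed to the number of rounds, is studied in [21].

The proof is a reduction from pointer chasing [18], and uses several known ideas. Checking a computation through evaluations of low-degree polynomials is standard in proof systems [10], and was applied to linear programming in [12]. Chains of nearly orthogonal vectors appear in Nemirovski's cube-root lower bound for parallel first-order methods [16]. That bound was raised to a square root in [8], using a "wall" function built from the hidden vectors. We cannot use such a function directly, because neither party knows the hidden chain. We also superpose vectors at geometric scales, as in Assouad's embedding [7]. The new ingredient is a hierarchy of addresses that encodes many consecutive chains of length about $T$ in the same $T^{2+o(1)}$ equations.

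Section 2 defines the model and proves the pointer chasing bound that we need. Section 3 constructs a family of linear systems, and Section 4 bounds the growth of errors in them. Section 5 derives the lower bounds, and Section 6 compares them with the known upper bounds.

## 2. PRELIMINARY

A *scanning algorithm* has a central memory with a bounded number of bits and, for each column, a private cell of unlimited size. It knows $m$, $n$ and $b$, and has free access to an unlimited random string.

**Algorithm 1. Generic Scanning Algorithm**

> **for** each scan **do**
>
> &emsp;**for** $j=1,\dots,n$ **do**
>
> &emsp;&emsp;read $a_j$, cell $j$ and the central memory;
>
> &emsp;&emsp;rewrite cell $j$ and the central memory;
>
> output a function of the central memory.

The rewriting rules are arbitrary, and may depend on $j$ and on the number of the scan. Without the cells, this is the usual multi-pass streaming model.

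The generic primal-dual algorithm of [4] has this form. Let $\psi$ be any kernel function, $v_j=\sqrt{x_js_j/\mu}$ and $\Psi(v)=\sum_j\psi(v_j)$. The search direction is determined by

$$\Big(\sum_j\frac{x_j}{s_j}a_ja_j^T\Big)\Delta y=\sum_j\frac{\mu v_j\psi'(v_j)}{s_j}\,a_j,$$

$$\Delta s_j=-a_j^T\Delta y,\qquad \Delta x_j=-\frac{\mu v_j\psi'(v_j)+x_j\Delta s_j}{s_j}.$$

Store $(x_j,s_j)$ in cell $j$. One scan accumulates the two sums, together with $\Psi(v)$ and $\|\nabla\Psi(v)\|^2$. A second scan takes the step. If the central numbers have $m^{\mathcal O(1)}$ bits, then so does the central memory. One further scan can evaluate $m^{\mathcal O(1)}$ trial step sizes, or form $m^{\mathcal O(1)}$ differently weighted normal matrices. Line searches, correctors and reweighting by leverage scores therefore fit the model too.

We now recall *pointer chasing*. Let $Z$ be a set of size $N$, let $z_0\in Z$ be known, and let $f_0,\dots,f_{R-1}:Z\to Z$ be independent uniformly random functions. Put $z_{t+1}=f_t(z_t)$. Alice holds the functions with even index, and Bob holds those with odd index. The next lemma is a version of the theorem of Nisan and Wigderson [18]. We include the standard argument.

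**LEMMA 2.1.** *Suppose that the parties alternately send at most $R$ messages of $S$ bits, with Bob speaking first, and that*

$$(1)\qquad N\ge100R^3(S+\log_2N).$$

*Let $Z_+\subset Z$ have $\lfloor N/2\rfloor$ elements. Then any answer computed from the messages and from shared random bits decides whether $z_R\in Z_+$ correctly with probability less than $2/3$.*

PROOF: Fix the random bits, and pad the protocol to $R$ messages $M_0,\dots,M_{R-1}$. The sender of $M_t$ is the party that does not hold $f_t$. Put

$$\Pi_t=(M_0,z_1,M_1,\dots,z_t,M_t).$$

Each entry is a function of the earlier entries and of one party's input. Hence the two inputs are independent given any initial segment. Moreover, revealing an entry computed by one party leaves the conditional law of the other party's input unchanged.

Let $\Delta_t$ be the expected total variation distance between the uniform law and the law of $z_{t+1}$ given $\Pi_t$. Then $\Delta_0=0$. For $t\ge1$, both $z_t$ and $M_t$ are computed by the party that does not hold $f_t$. So $f_t$ has the same law given $\Pi_t$ as given $\Pi_{t-1}$. Let $d(z)\in[0,1]$ be the distance from uniform of the law of $f_t(z)$ given $\Pi_{t-1}$. Then

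$$\Delta_t=\mathbb E\,d(z_t)\le\Delta_{t-1}+\frac1N\sum_{z\in Z}\mathbb E\,d(z).$$

The values $f_t(z)$ are independent, so their mutual informations with $\Pi_{t-1}$ add up to at most the entropy of $\Pi_{t-1}$. That entropy is at most $R(S+\log_2N)$ bits. The inequalities of Pinsker and Jensen, together with (1), give

$$\Delta_t-\Delta_{t-1}\le\sqrt{R(S+\log_2N)/N}\le\frac1{10R}.$$

Thus $\Delta_{R-1}\le1/10$, and the success probability is at most $1/2+1/(2N)+1/10<2/3$. □

## 3. NEW FAMILY OF LINEAR SYSTEMS

We first describe the idea. A chase of $T$ steps is a flow problem with one conservation equation for each time and state. To save equations, one can replace the states by short unit vectors with inner products at most $\lambda$. Flow on wrong states can then grow by a factor of about $1+\lambda$ in each step. Taking $\lambda\approx1/T$ needs about $T^2$ equations per step [3], and so leads only to the exponent $1/3$.

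We keep $\lambda$ much larger, and divide the flow at each time among $T$ addresses. Wrong flow can grow only when it shares its address with the true flow. The addresses are values of polynomials fixed at earlier checkpoints, so this happens at few times. To gain the factor $\log n$, we run $\ell$ consecutive chases in the same equations, at different scales.

Let $h,k,\ell$ be positive integers, put $K=(h+1)k$, and let $p$ be a prime with $p\ge(2K)^{h+2}$. Define

$$T=p^h,\qquad R=\ell(T-1),\qquad\lambda=\frac{K^2}{p^2},\qquad\eta=\frac1{20T^2}.$$

Then $K\ge2$, the number $T-1$ is even, and

$$(2)\qquad(2K)^h\,p\lambda\le\tfrac14.$$

Take $Z=\mathbb F_p^k$ and $z_0=0$. Fix a nonempty set $Z_+\subset Z$ and arbitrary functions $f_0,\dots,f_{R-1}:Z\to Z$. We divide the chase into *tracks* $i=0,\dots,\ell-1$, each with *slots* $t=0,\dots,T-1$. The state on track $i$ at slot $t$ is $z_{i(T-1)+t}$.

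**Records and addresses.** A *record* is a tuple $r=(r_0,\dots,r_h)\in Z^{h+1}$. It is *admissible at $t$* if $r_j=r_0$ whenever $p^j$ divides $t$. Write $[t]_j=p^j\lfloor t/p^j\rfloor$. The *true record* on track $i$ at slot $t$ is given by

$$r_j=z_{i(T-1)+[t]_j},\qquad j=0,\dots,h.$$

It is admissible at $t$, and consists of the current state and $h$ checkpoints.

Let $P_j(r)$ be the polynomial over $\mathbb F_p$ whose list of coefficients is the concatenation of $r_j,\dots,r_h$. Its degree is less than $K$. Write $t=\sum_{j=1}^hd_jp^{j-1}$ with digits $0\le d_j<p$. For any record $r$, define its *address of level $j$ at slot $t$* by

$$\beta_{t,j}(r)=\big(P_j(r)(d_j),\dots,P_h(r)(d_h)\big),\qquad1\le j\le h.$$

The address $\beta_{t,h+1}(r)$ is the empty tuple.

**LEMMA 3.1.** *Let $1\le j\le h$, let $t_0$ be a slot divisible by $p^j$, and let $r\ne r'$ be admissible at $t_0$. Among the slots $t=t_0+dp^{j-1}$, $0\le d<p$, at most $K$ satisfy $\beta_{t,j}(r)=\beta_{t,j}(r')$. None does if $\beta_{t_0,j+1}(r)\ne\beta_{t_0,j+1}(r')$.*

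PROOF: For these slots, $\beta_{t,j}(r)=(P_j(r)(d),\beta_{t_0,j+1}(r))$, which proves the second statement. Admissibility gives $r_0=\dots=r_j$ and $r_0'=\dots=r_j'$. Hence $r$ and $r'$ differ in a component of index at least $j$. So $P_j(r)-P_j(r')$ is nonzero and has at most $K$ roots. □

Next we represent records by nonnegative unit vectors. For $1\le j\le h$, let $\phi_{t,j}(r)$ be the coordinate vector indexed by $\beta_{t,j}(r)$. Let $\phi_{t,0}(r)$ be the vector indexed by $\mathbb F_p^{h+4}$ that equals $1/p$ at the $p^2$ positions

$$\big(\beta_{t,1}(r),\,u,\,u',\,P_0(r)(u),\,P_0(r)(u')\big),\qquad u,u'\in\mathbb F_p,$$

and is zero elsewhere. Distinct records have distinct polynomials $P_0$. Therefore, for $r\ne r'$,

$$(3)\qquad\phi_{t,0}(r)^T\phi_{t,0}(r')\le\begin{cases}\lambda&\text{if }\beta_{t,1}(r)=\beta_{t,1}(r'),\\0&\text{otherwise.}\end{cases}$$

**Stacks.** A *stack at slot $t$* is a list $\mathbf r=(r^0,\dots,r^{\ell-1})$ of records admissible at $t$, one for each track. The true records form the *true stack* $\mathbf r_t^*$. We define a successor map $F_t$ on the stacks at slot $t$.

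* For $t\le T-2$, the map acts on each track separately. On track $i$, it replaces each component $r_j^i$ for which $p^j$ divides $t+1$ by $f_{i(T-1)+t}(r^i_0)$, and keeps the other components.
* The map $F_{T-1}$ puts the zero record on track $0$. For $0\le i\le\ell-2$, it puts $(r_0^i,\dots,r_0^i)$ on track $i+1$.

Read $t+1$ modulo $T$. Then $F_t$ maps stacks at $t$ to stacks at $t+1$, and $F_t(\mathbf r_t^*)=\mathbf r_{t+1}^*$. For $0\le j\le h$ and a stack $\mathbf r$ at any slot, put

$$V_{t,j}(\mathbf r)=\sum_{i=0}^{\ell-1}\eta^i\phi_{t,j}(r^i),\qquad\widehat V_{t,j}=\big(1,\ V_{t,j},\ \|V_{t,j}\|^2\big).$$

**The system.** There is a variable $x_t(\mathbf r)\ge0$ for each slot $t$ and each stack $\mathbf r$ at $t$, with one exception: at slot $T-1$ we keep only the stacks with $r_0^{\ell-1}\in Z_+$. Write $\langle x_t,g\rangle=\sum_{\mathbf r}x_t(\mathbf r)g(\mathbf r)$. For every slot $t$, with $t+1$ read modulo $T$, we impose

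$$(4)\qquad\langle x_{t+1},\widehat V_{t+1,0}\rangle=\langle x_t,\widehat V_{t+1,0}\circ F_t\rangle.$$

For every slot $t\ge1$, let $j\in\{1,\dots,h\}$ be the index for which $p^{j-1}$ divides $t$ and $p^j$ does not. We impose

$$(5)\qquad\langle x_t,\widehat V_{t,j}\rangle=\langle x_{[t]_j},\widehat V_{t,j}\rangle.$$

Equation (4) is a compressed form of flow conservation. Equation (5) compares the addresses used at slot $t$ with those determined at the checkpoint $[t]_j$.

Write (4) and (5) together as $G_0x=0$, and put

$$G=p^2\eta^{-2\ell}G_0,\qquad U=2p^2\eta^{-2\ell}.$$

**LEMMA 3.2.** *The matrix $G$ has the following properties.*

(i) *It has fewer than $3p^{2h+4}$ rows and $n_1\le Tp^{K\ell}$ columns. Its entries are integers of absolute value at most $U$.*

(ii) *Its row and column labels do not depend on the functions. Alice can compute the columns of the even slots, and Bob those of the odd slots.*

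(iii) *If $z_R\in Z_+$, then $Gx^*=0$ for some $x^*\ge0$ with $e^Tx^*=T$.*

PROOF: There are at most $T(Tp^4+2)+T(T+2)<3T^2p^4$ rows, and at most $p^{K\ell}$ stacks at each slot. The entries of $\widehat V_{t,j}$ lie in $[0,2]$ and are integer multiples of $\eta^{2\ell}/p^2$. The two sides of each equation involve different slots. This proves (i).

A column of slot $t$ depends on the functions only through $F_t$. Since $T-1$ is even, $F_t$ uses only functions whose index has the parity of $t$. This proves (ii).

If $z_R\in Z_+$, every true stack has a variable. Give these variables the value one, and all others the value zero. Then (4) holds. On each track, the true records at $t$ and $[t]_j$ agree in components $j,\dots,h$, so

$$(6)\qquad V_{t,j}(\mathbf r_t^*)=V_{t,j}(\mathbf r^*_{[t]_j}).$$

Hence (5) holds too. □

## 4. GROWTH BEHAVIOUR OF THE ERROR

This section proves a robust converse of Lemma 3.2(iii). Fix $x\ge0$, and let $\nu=\|G_0x\|_\infty$.

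If $\mathbf r\ne\mathbf r_t^*$ is a stack at slot $t$, let $i(\mathbf r)$ be the first track on which it differs from $\mathbf r_t^*$. Define the *error* at slot $t$, and the largest error, by

$$D_t=\sum_{\mathbf r\ne\mathbf r_t^*}\eta^{2i(\mathbf r)}x_t(\mathbf r),\qquad D=\max_tD_t.$$

For $1\le j\le h+1$, let $B_{t,j}$ be the part of $D_t$ contributed by stacks whose record on track $i(\mathbf r)$ has the same address $\beta_{t,j}$ as the true record on that track. In particular, $B_{t,h+1}=D_t$. Finally, put

$$\xi=10\eta D+3p\nu.$$

**4.1. LOCAL ESTIMATES.** The first lemma shows that the distance between two superpositions is governed by the first track on which they may differ.

**LEMMA 4.1.** *Let $g_i,g_i'$, for $0\le i<\ell$, be unit vectors. Let $0\le i_0<\ell$, and suppose that $g_i=g_i'$ for $i<i_0$. Then*

$$\Big|\ \tfrac12\Big\|\sum_i\eta^i(g_i-g_i')\Big\|^2-\eta^{2i_0}\big(1-g_{i_0}^Tg_{i_0}'\big)\Big|\le5\eta\cdot\eta^{2i_0}.$$

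PROOF: The sum equals $\eta^{i_0}(g_{i_0}-g_{i_0}'+w)$, where $\|w\|\le2\eta/(1-\eta)$. So the left side is at most $\eta^{2i_0}(2\|w\|+\|w\|^2/2)$. Since $\eta\le1/10$, the claim follows. □

**LEMMA 4.2.** *The following estimates hold.*

(i) $D_{t+1}\le D_t+\lambda B_{t+1,1}+\xi$ *for $0\le t\le T-2$.*

(ii) $D_0\le2\xi$.

(iii) *Let $1\le j\le h$, and let $t_0$ be a slot divisible by $p^j$. With both sums taken over $t=t_0+dp^{j-1}$, $0\le d<p$,*

$$\sum_tB_{t,j}\le KB_{t_0,j+1}+\sum_t(D_t-D_{t_0}+\xi).$$

PROOF: Consider one of the vector equations (4) or (5). Let $V^*$ be the value of the corresponding map $V$ at the true stack on the left side. The true stack on the right side gives the same value, by the identity $F_t(\mathbf r_t^*)=\mathbf r^*_{t+1}$ or by (6). We have

$$\tfrac12\|V-V^*\|^2=\big(\tfrac12\|V^*\|^2,\,-V^*,\,\tfrac12\big)^T\widehat V.$$

The coefficient vector has 1-norm at most $3p$, because $\|V^*\|\le10/9$ and $\|V^*\|_1\le10p/9$. Hence, if we replace $\widehat V$ by $\frac12\|V-V^*\|^2$ on both sides of the equation, the two sides differ by at most $3p\nu$. We estimate the two sides after this replacement. True stacks contribute nothing to them.

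(i) By Lemma 4.1 with $i_0=i(\mathbf r)$, and by (3), the left side of (4) is at least

$$(7)\qquad D_{t+1}-\lambda B_{t+1,1}-5\eta D.$$

The stack $F_t(\mathbf r)$ is true on all tracks before $i(\mathbf r)$, and all inner products are nonnegative. So Lemma 4.1 bounds the right side by $D_t+5\eta D$. This gives (i).

(ii) Take $t=T-1$ in (4). The bound (7) still applies, so the left side is at least $(1-\lambda)D_0-5\eta D$. The stack $F_{T-1}(\mathbf r)$ is true on all tracks up to and including $i(\mathbf r)$. In Lemma 4.1 with $i_0=i(\mathbf r)$, the inner product is therefore one, and the right side is at most $5\eta D$. Thus $(1-\lambda)D_0\le\xi$, and $\lambda\le1/2$.

(iii) Let $E_t$ be the part of $D_{t_0}$ contributed by stacks $\mathbf r$ at $t_0$ whose record on track $i(\mathbf r)$ has the same address $\beta_{t,j}$ as the corresponding record of $\mathbf r^*_{t_0}$. Lemma 3.1 gives

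$$\sum_tE_t\le KB_{t_0,j+1}.$$

For $d\ge1$, equation (5) at slot $t$ has level $j$, and $[t]_j=t_0$. The inner product of two vectors $\phi_{t,j}$ is one if the addresses agree, and zero otherwise. By Lemma 4.1, the left side of (5) is at most $D_t-B_{t,j}+5\eta D$, and the right side is at least $D_{t_0}-E_t-5\eta D$. Hence

$$B_{t,j}\le E_t+D_t-D_{t_0}+\xi.$$

This also holds for $d=0$, since $E_{t_0}=B_{t_0,j}$. Summing over $d$ proves (iii). □

**4.2. ESTIMATING THE TOTAL ERROR.** By Lemma 4.2(i), the growth of the error over a block of slots is controlled by the sum of the $B_{t,1}$ over that block. The next lemma bounds this sum. When the block becomes $p$ times longer, the coefficient of the main term grows only by the factor $2K$.

**LEMMA 4.3.** *Let $0\le j\le h$, and let $t_0$ be a slot divisible by $p^j$. Then*

$$\sum_{t=t_0}^{t_0+p^j-1}B_{t,1}\le(2K)^j\big(B_{t_0,j+1}+p^jT\xi\big).$$

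PROOF: We use induction on $j$. The case $j=0$ is immediate. Let $j\ge1$, and denote the left side by $\sigma$. For every slot $t$ in the block, Lemma 4.2(i) gives

$$D_t-D_{t_0}+\xi\le\lambda\sigma+T\xi.$$

Split the block into $p$ blocks of length $p^{j-1}$. Apply the induction hypothesis to each, and then Lemma 4.2(iii), to obtain

$$\sigma\le(2K)^{j-1}\big(KB_{t_0,j+1}+p\lambda\sigma+pT\xi+p^jT\xi\big).$$

By (2), the coefficient of $\sigma$ on the right is at most $1/2$. Therefore

$$\sigma\le2(2K)^{j-1}\big(KB_{t_0,j+1}+2p^jT\xi\big).$$

Since $K\ge2$, this completes the induction. □

**LEMMA 4.4.** *If $z_R\notin Z_+$, then $e^Tx\le\|Gx\|_\infty$ for all $x\ge0$.*

PROOF: Combine Lemma 4.2(i) with Lemma 4.3 for $j=h$ and $t_0=0$. Using (2) and Lemma 4.2(ii), we get

$$\begin{aligned}D&\le D_0+\lambda(2K)^h(D_0+T^2\xi)+T\xi\\&\le\Big(2+\frac{2+T^2}4+T\Big)\xi\ \le\ T^2\xi,\end{aligned}$$

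because $T\ge3$. By the choice of $\eta$, we have $T^2\xi=D/2+3pT^2\nu$. Hence $D\le6pT^2\nu$.

Since $z_R\notin Z_+$, the true stack at slot $T-1$ has no variable. Every variable of that slot therefore has weight at least $\eta^{2\ell-2}$ in $D_{T-1}$, and

$$\langle x_{T-1},1\rangle\le6pT^2\eta^{2-2\ell}\nu.$$

By the first component of (4), the masses $\langle x_t,1\rangle$ of consecutive slots differ by at most $\nu$. Using $\eta^{-2}=400T^4$ and $p\le T$, we conclude that

$$e^Tx\le T\big(6pT^2\eta^{2-2\ell}+T\big)\nu\le\eta^{-2\ell}\nu\le\|Gx\|_\infty.\qquad\square$$

## 5. DECREASE OF THE DUALITY GAP AND THE COMPLEXITY OF THE ALGORITHMS

We first turn the system into a centred problem whose optimal value reveals the end of the chase. We then choose the parameters.

**5.1. ESTIMATED OPTIMAL VALUE.** Let $m\ge3p^{2h+4}$, and add zero rows to $G$ until it has $m-1$ rows. Put $Q=8Un_1$, and let $n$ be any integer with

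$$(8)\qquad n\ge n_0:=8(n_1+m+Q).$$

Put $W=n-n_1-(m-1)$, so that $W\ge7n/8$. Define

$$(9)\qquad A=\begin{pmatrix}nG&I&0\\We^T&0&Qe^T\end{pmatrix},\qquad b=Ae,\qquad c=e,$$

where the three blocks have $n_1$, $m-1$ and $W$ columns. This problem is centred. The matrix $A$ has rank $m$, and its entries are integers of absolute value at most $n^2$.

**LEMMA 5.1.** *The optimal value of problem (9) is less than $n/4$ if $z_R\in Z_+$, and greater than $3n/4$ otherwise.*

PROOF: Denote the three blocks of variables by $x,x',x''$. The constraints are

$$nG(x-e)+(x'-e)=0,\qquad e^Tx-n_1=Q\Big(1-\frac{e^Tx''}W\Big).$$

If $z_R\in Z_+$, take $x^*$ from Lemma 3.2(iii). The point $x=e+(Q/T)x^*$, $x'=e$, $x''=0$ is feasible, and its value is $n_1+Q+m-1<n/8$.

Now let $z_R\notin Z_+$, and consider an optimal solution. Its value is at most $n$, so $\|x'-e\|_\infty\le n$. The first constraint and Lemma 4.4 give

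$$e^Tx\le\|Gx\|_\infty\le\|Ge\|_\infty+1\le Un_1+1.$$

Thus $e^Tx-n_1\le Un_1=Q/8$. The second constraint now gives $e^Tx''\ge7W/8\ge49n/64>3n/4$. □

**5.2. ITERATION COMPLEXITY.** A feasible primal-dual pair with gap at most $n/2$ determines the optimal value to within $n/4$, by averaging its two objective values. It is therefore enough to prove a lower bound for estimating the optimal value.

**THEOREM 5.2.** *Let $0<\gamma<1/2$, and let $C$ be a positive integer. There are constants $C_0$ and $m_0$ with the following property. Let $m\ge m_0$ and*

$$m^{C_0}\le n\le\exp(m^C).$$

*Consider the centred $m\times n$ problems whose matrices have integer entries of absolute value at most $n^2$. Suppose that, on each such problem, the optimal value must be estimated to within $n/4$ with probability at least $2/3$.*

(i) *A randomised scanning algorithm with at most $m^C$ bits of central memory needs at least $m^{1/2-\gamma}\log n$ scans in the worst case.*

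(ii) *Two parties who each hold part of the columns, who both know $b$, and who share random bits, need at least $m^{1/2-\gamma}\log n$ messages of $m^C$ bits in the worst case.*

PROOF: Define the constants

$$h=\lceil2/\gamma\rceil,\qquad k=(2h+5)(4C+6),\qquad K=(h+1)k,\qquad C_0=K+6.$$

By Bertrand's postulate, for large $m$ there is a prime $p$ with

$$\tfrac12(m/3)^{1/(2h+4)}\le p\le(m/3)^{1/(2h+4)}.$$

For large $m$ we also have $p\ge(2K)^{h+2}$ and $p^{2h+5}\ge m$. Put

$$\ell=\Big\lfloor\frac{\log n}{C_0\log m}\Big\rfloor\ge1.$$

*The construction fits.* Both $20T^2$ and $2p^2$ are at most $m$. Hence $U\le m^{2\ell+1}$ and $n_1\le m^{K\ell+1}$. For $m\ge80$,

$$n_0\le80\,m\,Un_1\le m^{(K+2)\ell+4}\le m^{C_0\ell}\le n,$$

so (8) holds.

*Lemma 2.1 applies.* Take $S=m^{C+2}$ and $N=p^k\ge m^{4C+6}$. Since $\ell\le m^C$ and $T\le m$, we have $R\le m^{C+1}$. For large $m$ we have $\log_2N\le S$, and the right side of (1) is at most $200m^{4C+5}\le N$. Fix a set $Z_+$ of size $\lfloor N/2\rfloor$.

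*The reduction.* Suppose that a protocol as in (ii) uses $J$ messages. Given a pointer chasing instance, the parties form problem (9). Alice takes the columns of the even slots, and Bob takes all other columns. By Lemma 3.2(ii), this needs no communication.

First Bob, and then Alice, sends the sum of his or her columns. These messages have $\mathcal O(m\log n)\le S$ bits, and give both parties $b$. They then run the protocol, and announce whether its estimate is below $n/2$. By Lemma 5.1, this decides whether $z_R\in Z_+$ with probability at least $2/3$. Allowing one empty message to adjust the order of speaking, they have used at most $J+4$ messages. Lemma 2.1 gives $J+4>R$.

A scanning algorithm yields such a protocol with two messages per scan. Order the columns with Alice's first. Each party maintains the cells of its own columns, and sends the central memory to the other after processing them. So at least $(R-3)/2$ scans are needed.

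*The count.* Since $h/(2h+4)=1/2-1/(h+2)\ge1/2-\gamma/2$,

$$R=\ell(p^h-1)=\Omega\Big(m^{1/2-\gamma/2}\,\frac{\log n}{\log m}\Big),$$

where the implied constant depends only on $\gamma$ and $C$. For large $m$ this gives $(R-3)/2\ge m^{1/2-\gamma}\log n$, which proves both statements. □

We now return to the kernel methods of Section 2.

**COROLLARY 5.3.** *Let $\gamma,C,m,n$ be as in Theorem 5.2. Consider an implementation of the generic primal-dual algorithm of [4], with any kernel function, threshold, barrier updates and step size rule. Suppose that it has at most $m^C$ bits of central memory and uses at most $\kappa$ scans per iteration, counting both inner iterations and barrier updates. To bring $b^Ty$ within $n/4$ of the optimal value on all the problems of Theorem 5.2, it needs at least $\kappa^{-1}m^{1/2-\gamma}\log n$ iterations in the worst case.*

PROOF: The vector $y$ is kept in the central memory, so the algorithm can output $b^Ty$. Apply Theorem 5.2(i). □

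The kernel functions of [4] satisfy $\psi''\ge1$, so $\Psi(v)\le\tau$ implies $x^Ts\le\mu(\sqrt n+\sqrt{2\tau})^2$; see [4, Lemma 3.3]. With threshold $\tau=\mathcal O(n)$ and a constant barrier update parameter, the accuracy in Corollary 5.3 is reached after a bounded number of outer iterations. The whole cost is thus incurred during the first few large updates.

The factor $\log n$ can also be read as the price of accuracy. We state this for normalised matrix games, whose columns are scanned in the same way.

**COROLLARY 5.4.** *Let $\gamma,C,C_0,m$ be as in Theorem 5.2, and let $1/\varepsilon$ be an integer between $m^{C_0}$ and $\exp(m^C)$. Consider matrices $M$ with entries in $[-1,1]$, at most $2m$ rows and at most $1/\varepsilon$ columns. A scanning algorithm with $m^C$ bits of central memory that estimates*

$$\min_{x\ge0,\ e^Tx=1}\ \max_i\,(Mx)_i$$

*to within $\varepsilon$, with probability at least $2/3$, needs at least $m^{1/2-\gamma}\log(1/\varepsilon)$ scans in the worst case.*

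PROOF: Choose the parameters as in Theorem 5.2 with $n=1/\varepsilon$. Let $M$ consist of the rows of $G/U$ and $-G/U$. If $z_R\in Z_+$, the value is zero by Lemma 3.2(iii). Otherwise it is at least $1/U$ by Lemma 4.4, and $1/U\ge64\varepsilon$ by (8). The estimate therefore decides the chase, and the same simulation and count apply. □

## 6. CONCLUSION

We compare Theorem 5.2 with the known upper bounds. For a centred problem, consider the polytope

$$Y=\{y:A^Ty\le e,\ b^Ty\ge-n\}.$$

On $Y$ the slacks are nonnegative and have sum at most $2n$, so $-Y/(2n)\subseteq Y$. In the two-party setting, each party can use the universal barrier of its own constraints, intersected with a large box and with the half-space $b^Ty\ge-n$. The sum is a barrier for $Y$ with parameter $\mathcal O(m)$. Starting from $y=0$, the path-following method of [17] reaches accuracy $\varepsilon\le1$ in $\mathcal O(\sqrt m\log(n/\varepsilon))$ Newton steps. Each step needs one exchange of a gradient and a Hessian. We quote this as a count of Newton steps, and do not analyse its rounding.

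For $n^{-\mathcal O(1)}\le\varepsilon\le1$, our lower bound agrees with that count up to a factor $\mathcal O(m^\gamma)$. When $n$ is a sufficiently large fixed power of $m$, it also has the same exponent as the algorithms of [14, 15].

A worst-case improvement of this exponent must therefore leave the model of Section 2. Separable proximity functions, new barriers on the dual space and randomisation do not suffice if each iteration takes $m^{o(1)}$ scans with $m^{\mathcal O(1)}$ bits of central memory. This is consistent with the recent long-step method of Jiang, Kyng and Zöcklein [11]. That method has logarithmically many iterations, but each contains a long sequence of adaptive coordinate updates.

Three questions remain open.

1. Can the loss $m^\gamma$ be replaced by a power of $\log m$?
2. Does the exponent $1/2$ persist with $n^{1-\gamma}$ bits of central memory? Our proof needs $n$ to be a large power of the memory size.
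3. How many scans are needed when $n$ is polynomial in $m$ and $\varepsilon$ is smaller than every inverse polynomial?
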